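# The Horn Non-Clausal Pattern and its Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Horn non-clausal (Horn-NC) formula, each disjunction has at most one disjunct containing positive literals. In clausal form this restriction is free: a CNF defining a Horn function becomes an equivalent Horn CNF after deleting literals. We show that in non-clausal form it is expensive. Formulas are trees, and the *surplus* of a formula is the number of positive occurrences that must be deleted to reach the Horn-NC pattern.

Firstly, we prove a strict hierarchy. For a constant $c>0$ and $1\le k\le cm/\log m$, we construct a formula of size $O(km)$ and surplus $k$ that defines a Horn function. Every equivalent formula of smaller surplus, and every equivalent disjunction of fewer than $2^k$ Horn-NC formulas, has size $2^{\Omega(m/\log m)}$.

Secondly, we show that a Horn function given by a formula of size $n$ and surplus $k$ has a Horn-NC formula of size $2^{k+O(n(\log\log n)^2/\log n)}$.

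Finally, we prove that for $1\le k\le n$ this exponent is optimal up to a factor $O((\log\log n)^2)$. For acyclic formulas the worst-case size is $2^{\Theta(k+n/\log n)}$.

**Field:** *Knowledge Representation in Propositional Logic.*

## 1 Introduction

Imaz [10] lifted the Horn pattern from clauses to nested formulas. His class $\mathbb{H_{NC}}$ is recognizable in linear time, has polynomial satisfiability, expresses exactly the Horn functions, and is strictly more succinct than the Horn CNFs. He proposed it as a language for Horn functions. He also proposed its closure under disjunction, $\mathbb{H_{NC}}[\vee]$, as a target for knowledge compilation, and asked how succinct that target is.

These results compare $\mathbb{H_{NC}}$ with a smaller class. To see how far they can be improved, we compare it with slightly larger ones, whose formulas may contain $k$ positive occurrences that violate the pattern. For fixed $k$, satisfiability remains polynomial. Does this *surplus* shorten the description of a function that is still Horn?

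For CNFs it does not. For functions whose models are closed under subsets, a fixed surplus gives at most a polynomial saving (Proposition 3.3). For nested formulas and general Horn functions, the answer is different.

Firstly, each additional surplus literal can give an almost exponential saving (Theorem 3.7). Thus no fixed number of exceptions repairs the pattern. The proof is a direct product argument: $k$ independent copies of one Horn function need $2^k$ Horn-NC disjuncts, unless one disjunct is very large. It follows that some Horn-NC DAGs of size $n$ need size $2^{\Omega(\sqrt{n/\log n})}$ as disjunctions of Horn-NC trees, with any number of disjuncts (Corollary 3.8).

Secondly, we eliminate surplus $k$ from any size-$n$ formula for a Horn function at cost $2^{k+o(n)}$ (Theorem 4.1). The output is a direct implication system in the nested syntax suggested in [10].

Thirdly, we show that this cost is optimal for acyclic formulas, up to the constant in the exponent, and nearly optimal in general (Theorem 5.3).

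The case of one literal is illustrated by

$$\varphi=\{\wedge\ \ (\vee\ \Delta\ H_0\ H_1)\ \ (\vee\ \overline{H_0}\ \Gamma_0)\ \ (\vee\ \overline{H_1}\ \Gamma_1)\,\},$$

where $\Delta$ is a negative DNF and $\Gamma_0,\Gamma_1$ are Horn CNFs. For suitable choices, of total size $n$:

- $\varphi$ defines a Horn function.
- Deleting one occurrence of $H_1$ gives a Horn-NC formula.
- $\varphi$ is equivalent to a disjunction of two Horn-NC formulas of size $O(n)$.
- The smallest Horn-NC formula equivalent to $\varphi$ has size $2^{\Theta(n/\log n)}$.

Section 2 fixes notation. Section 3 proves the hierarchy, Section 4 the upper bounds, and Section 5 their optimality. Sections 6 and 7 discuss related and future work, and Section 8 concludes.

## 2 Background, Notation and Terminology

**Definition 2.1.** A *formula* is a tree built from literals and the constants $\mathbf T,\mathbf F$ by conjunctions $\{\wedge\ \ldots\}$ and disjunctions $(\vee\ \ldots)$. Its *size* is its number of literal occurrences. An interpretation is identified with its set of true variables. A function is *Horn* if its models are closed under intersection.

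Pushing negations to the leaves preserves size, so negation normal form loses no generality. Logarithms are binary.

**Definition 2.2** ([10]). A formula is *negative* if it has no positive literal. It is *HNF* if each of its disjunctions has at most one non-negative disjunct. The Horn-NC formulas are those whose negation normal form is HNF.

We write $cl(\psi)$ for the CNF obtained from $\psi$ by distributivity alone. If $\psi$ is HNF, then $cl(\psi)$ is Horn [10]. The *body* of a clause is its set of negated variables. The *head* of a Horn clause is its positive variable, or the symbol $\bot$ if it has none. No interpretation contains $\bot$.

**Definition 2.3.** Draw an arc $P\to Q$ whenever $\overline P$ and $Q$ occur in different disjuncts of one disjunction. A formula is *acyclic* if this graph has no directed cycle, loops included.

A formula is *monotone* if it has no negative literal.

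**Lemma 2.4.** *Let $\psi$ be an HNF of size $s$, and let $h$ range over $\bot$ and the variables of $\psi$. There are monotone formulas $\gamma_h$ of size at most $s$ such that:*

1. *if $X\models\psi$ and $h\notin X$, then $\gamma_h(X)=0$;*
2. *if $X\not\models\psi$, then $\gamma_h(X)=1$ for some $h\notin X$.*

*Proof.* Replace the positive literal $h$ by $\mathbf F$, replace all other positive literals by $\mathbf T$, and negate. Distributivity treats literals as independent symbols, so the same substitution may be made in $cl(\psi)$. Hence $\gamma_h(X)=1$ iff $X$ contains the body of a clause with head $h$ or $\bot$. Both claims follow. ∎

The next lemma is standard; see [11].

**Lemma 2.5.** *Let $\gamma$ be monotone of size $s$. The pairs $(X,Y)$ with $\gamma(X)=1$ and $\gamma(Y)=0$ can be partitioned into at most $s$ product sets. On each of them, some fixed variable lies in $X\setminus Y$.*

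*Proof.* Descend from the root. At a disjunction take the first child true on $X$, and at a conjunction the first child false on $Y$. The walk ends at a variable of $X\setminus Y$. The pairs reaching a given leaf form a product set. ∎

For finite probability spaces $\mathcal A,\mathcal B$ and $L:\mathcal A\times\mathcal B\to\mathbb R$, put

$$\|L\|=\max\{\,|\mathbb E\,L(a,b)u(a)v(b)| : \|u\|_2,\|v\|_2\le1\,\}.$$

This is an operator norm. It is multiplicative under tensor products, and it does not increase when $L$ is multiplied by the indicator of a product set.

**Lemma 2.6.** *If $L(a,b)=\sum_j c_j\xi_j(a)\eta_j(b)$, where each of the families $(\xi_j)$ and $(\eta_j)$ is orthogonal, then $\|L\|\le\max_j|c_j|\,\|\xi_j\|_2\|\eta_j\|_2$.*

*Proof.* Normalize both families, then apply the Cauchy–Schwarz and Bessel inequalities. ∎

## 3 The Surplus Hierarchy

### 3.1 Surplus

**Definition 3.1.** The *surplus* of a formula is the least number of positive literal occurrences whose replacement by $\mathbf F$ makes it HNF.

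Below, $\Pi$ denotes the set of variables at these occurrences.

**Lemma 3.2.** *A formula of size $n$ and surplus $k$ is equivalent to a disjunction of at most $2^k$ HNFs, each of size at most $n$. They are acyclic if the formula is.*

*Proof.* For each assignment to $\Pi$, substitute its values and conjoin the $|\Pi|$ literals describing it. Substitution removes at least $|\Pi|$ occurrences, including all the surplus ones. It creates no positive literal and no arc. ∎

In two cases the surplus is cheap to remove. The first goes back to McKinsey [13].

**Proposition 3.3.** *Let $\varphi$ have size $n$ and surplus $k$, and define a Horn function.*

1. *If $\varphi$ is a CNF, it has an equivalent Horn CNF of size at most $n$.*
2. *If its models are closed under subsets, it has an equivalent negative formula of size at most $2^kn(n+1)$.*

*Proof.* (1) Consider a clause with body $B$ and positive literals $h_1,\dots,h_j$, where $j\ge2$. If no implication $B\to h_i$ is entailed, choose a model refuting each. Their intersection falsifies the clause, a contradiction. So the clause can be replaced by an entailed Horn subclause.

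(2) The positive variables of any clause of $cl(\varphi)$ form a set $S$ with $|S\setminus\Pi|\le1$. There are at most $2^k(n+1)$ such sets. Obtain a negative formula $\varphi_S$ by making the variables in $S$ false and replacing all other positive literals by $\mathbf T$.

If $X\models\varphi$, then $X\setminus S\models\varphi$, so $X\models\varphi_S$. If $X$ falsifies a clause with positive set $S$, it falsifies $\varphi_S$. Thus $\varphi\equiv\bigwedge_S\varphi_S$. ∎

### 3.2 Horn Functions that Need their Surplus

Let $f$ be computed by a monotone circuit of fan-in two, with inputs indexed by $E$. Exchanging $\wedge$ and $\vee$ gives a circuit for the dual $f^d(x)=\neg f(\neg x)$. We evaluate $f$ on variables $P_e$ and $f^d$ on separate variables $P'_e$, for $e\in E$.

Give each gate its own variable. A gate $y=u\wedge v$ contributes the clause $(\vee\ \overline u\ \overline v\ y)$. A gate $y=u\vee v$ contributes $(\vee\ \overline u\ y)$ and $(\vee\ \overline v\ y)$.

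Let $\Gamma_0$ consist of the clauses for $f$ and the negation of its output variable. Every model of $\Gamma_0$ has $f(P)=0$. Conversely, if $f(P)=0$, the actual gate values satisfy $\Gamma_0$. Define $\Gamma_1$ likewise for $f^d(P')$.

**Definition 3.4.** Put $\Delta=\bigvee_{e\in E}\{\wedge\ \overline{P_e}\ \overline{P'_e}\}$ and

$$\varphi_f=\{\wedge\ \ (\vee\ \Delta\ H_0\ H_1)\ \ (\vee\ \overline{H_0}\ \Gamma_0)\ \ (\vee\ \overline{H_1}\ \Gamma_1)\,\}.$$

If $\Delta$ is false, then $P'\ge\neg P$ coordinatewise, so $f^d(P')\ge\neg f(P)$. Therefore

$$\neg\Delta\ \models\ f(P)\vee f^d(P').\tag{1}$$

**Example 3.5.** For $f=P_1\wedge P_2$, omitting the gate variables gives

$$\{\wedge\ (\vee\ \{\wedge\ \overline{P_1}\ \overline{P'_1}\}\ \{\wedge\ \overline{P_2}\ \overline{P'_2}\}\ H_0\ H_1)\ \ (\vee\ \overline{H_0}\ \overline{P_1}\ \overline{P_2})\ \ (\vee\ \overline{H_1}\ \{\wedge\ \overline{P'_1}\ \overline{P'_2}\})\}.$$

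Whenever the first conjunct demands $H_0$ or $H_1$, the other two exclude at least one choice.

**Lemma 3.6.** *The formula $\varphi_f$ is acyclic, has surplus one, and defines a Horn function.*

*Proof.* All arcs respect the following order: inputs, then $H_0,H_1$, then gates in topological order. Only the first conjunct violates the pattern, and deleting $H_1$ repairs it.

Let $X,Y$ be models. The last two conjuncts are HNF, so they hold on $X\cap Y$. Suppose the first fails there. Then $\Delta$ is false on $X\cap Y$, and hence on $X$ and $Y$. Up to symmetry, $H_0\in X$ and $H_1\in Y$. So $f(P)=0$ on $X$ and $f^d(P')=0$ on $Y$. By monotonicity both vanish on $X\cap Y$, contradicting (1). ∎

**Theorem 3.7.** *There is $c>0$ with the following property. For all large $m$ and $1\le k\le cm/\log m$, some acyclic formula $\varphi_{k,m}$ of size $O(km)$ and surplus $k$ defines a Horn function and satisfies:*

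1. *every equivalent disjunction of fewer than $2^k$ HNFs has a disjunct of size at least $2^{cm/\log m}$;*
2. *every equivalent formula of surplus less than $k$ has size at least $2^{cm/\log m}$.*

*Proof.* See Subsection 3.3. The formula is the conjunction of $k$ variable-disjoint copies of $\varphi_f$, for a circuit of size $O(m)$. ∎

**Corollary 3.8.** *There are HNF DAGs with $O(n)$ nodes and arcs for which every equivalent disjunction of HNF trees has size $2^{\Omega(\sqrt{n/\log n})}$.*

*Proof.* In each copy of $\varphi_f$, replace the first conjunct by

$$\{\wedge\ \ (\vee\ \Delta\ \ \neg f(P)\ \ H_1)\ \ (\vee\ \Delta\ \ \neg f^d(P')\ \ H_0)\,\}.$$

The new conjunct follows from $\varphi_f$, and it implies the old one by (1). Writing the negated circuits as negative DAGs gives an HNF DAG of size $O(km)$.

Take $k=\lfloor cm/\log m\rfloor$ and $n=km$, so that $k=\Theta(\sqrt{n/\log n})$. After discarding constant disjuncts, an equivalent disjunction either has at least $2^k$ disjuncts or has a disjunct of size at least $2^k$. ∎

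### 3.3 Formal Proofs

We first choose $f$, together with a matrix witnessing its hardness. We then show that a small HNF implying $\varphi_{k,m}$ covers hardly more than a $2^{-k}$ fraction of a certain distribution of models.

In the pebble game on a DAG, a move either removes a pebble or places one on a vertex whose predecessors are all pebbled. We use the following theorem of Paul, Tarjan and Celoni [15]. For some $c_0>0$ and all large $m$, there is a DAG with at most $m$ vertices and indegree at most two in which some vertex $\tau$ cannot be pebbled, starting from the empty configuration, with at most

$$p=\lfloor c_0m/\log m\rfloor$$

pebbles.

**Lemma 3.9.** *There are a function $f:2^E\to\{0,1\}$ with a monotone circuit of size $O(m)$, uniform probability spaces $\mathcal A,\mathcal B$, maps $\alpha:\mathcal A\to f^{-1}(1)$ and $\beta:\mathcal B\to f^{-1}(0)$, and a function $K:\mathcal A\times\mathcal B\to\mathbb R$ such that:*

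1. *$\mathbb E_aK(a,b)=1$ for every $b$;*
2. *$\|K\|\le1$;*
3. *for every $e\in E$, the function $K_e(a,b)=K(a,b)\,\mathbf 1[e\in\alpha(a)\setminus\beta(b)]$ has norm at most $2^{2-p}$.*

*Proof.* Let $V$ be the vertex set of the above DAG. On $z\in\{0,1\}^V$ consider the *tests*

$$q_v(z)=(1-z_v)\prod_{u\in\mathrm{pred}(v)}z_u\quad(v\in V),\qquad q_*(z)=z_\tau .$$

Each test $q$ involves a set $V_q$ of at most three vertices.

*The function.* Put $\Sigma=[36]\times\{0,1\}$, $\mathcal A=\Sigma^V$ and $\mathcal B=\{0,1\}^{V\times[36]}$. For $s=(i,r)\in\Sigma$, write $b_v[s]=b_{v,i}\oplus r$. Define $z(a,b)_v=b_v[a_v]$.

Let $E$ consist of the pairs $(q,\sigma)$ with $q$ a test and $\sigma\in\Sigma^{V_q}$. On inputs $x_e$, define

$$y_{v,s}=\bigvee_{\sigma:\,\sigma_v=s}\Big(x_{(q_v,\sigma)}\wedge\bigwedge_{u\in\mathrm{pred}(v)}y_{u,\sigma_u}\Big),\qquad f=\bigvee_{s\in\Sigma}\big(x_{(q_*,s)}\wedge y_{\tau,s}\big).$$

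This circuit has size $O(m)$. Let $\alpha(a)$ consist of the pairs $(q,a|_{V_q})$. Let $\beta(b)$ consist of the pairs $(q,\sigma)$ for which $q$ vanishes at $(b_v[\sigma_v])_{v\in V_q}$.

On $\alpha(a)$, induction gives $y_{v,a_v}=1$ for all $v$, so $f=1$. On $\beta(b)$, induction shows that $y_{v,s}=1$ implies $b_v[s]=1$. Since $(q_*,s)\in\beta(b)$ means $b_\tau[s]=0$, we get $f=0$. Moreover,

$$(q,\sigma)\in\alpha(a)\setminus\beta(b)\ \Longrightarrow\ q(z(a,b))=1.\tag{2}$$

*The matrix.* Let $\mathcal R$ be the family of configurations reachable with at most $p$ pebbles. Write $z^U=\prod_{v\in U}z_v$, and define a linear functional on real functions of $z$ by $\Lambda(z^U)=\mathbf 1[U\in\mathcal R]$.

We have $\Lambda(1)=1$ and $\Lambda(q_*z^U)=0$. With $U'=U\cup\mathrm{pred}(v)$,

$$\Lambda(q_vz^U)=\mathbf 1[U'\in\mathcal R]-\mathbf 1[U'\cup\{v\}\in\mathcal R].$$

This has absolute value at most one. It is zero when $|U|\le p-3$, because the two configurations are then reachable from each other.

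Let $\chi_S=\prod_{v\in S}(1-2z_v)$. Expanding this product shows that $|\Lambda(q\chi_S)|\le3^{|S|}$ when $q$ is a test or $q=1$. It also shows that $\Lambda(q\chi_S)=0$ when $q$ is a test and $|S|\le p-3$.

Let $\nu$ be the function satisfying $\Lambda(g)=\mathbb E_z[\nu g]$ for all $g$, and put $K(a,b)=\nu(z(a,b))$. For fixed $b$, the vector $z(a,b)$ is uniform. This proves claim 1.

*The norms.* We have $\nu q=\sum_S\Lambda(q\chi_S)\chi_S$. Writing $a_v=(i_v,r_v)$,

$$\chi_S(z(a,b))=\sum_{j\in[36]^S}\xi_{S,j}(a)\,\eta_{S,j}(b),$$

where

$$\xi_{S,j}(a)=\prod_{v\in S}\mathbf 1[i_v=j_v](-1)^{r_v},\qquad\eta_{S,j}(b)=\prod_{v\in S}(-1)^{b_{v,j_v}}.$$

The $\eta_{S,j}$ are distinct characters, hence orthonormal. The $\xi_{S,j}$ have norm $6^{-|S|}$. They are orthogonal: different sets $S$ leave an unmatched uniform sign, and different $j$ for the same $S$ give disjoint supports.

By Lemma 2.6, the function $(\nu q)(z(a,b))$ has norm at most $\max_S|\Lambda(q\chi_S)|\,6^{-|S|}$. For $q=1$ this proves claim 2. For a test $q$ the bound is at most $2^{2-p}$. By (2), $K_{(q,\sigma)}$ is this function multiplied by the indicator of a product set, which proves claim 3. ∎

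Fix this $f$. For $a\in\mathcal A$ and $b\in\mathcal B$, define three interpretations of the variables of $\varphi_f$:

- $Z(a)$ consists of the $P_e$ with $e\in\alpha(a)$ and the $P'_e$ with $e\notin\alpha(a)$.
- $M(a)$ consists of $Z(a)$, the variable $H_1$, and the true gates of the circuit for $f^d$.
- $M(b)$ consists of the $P_e$ with $e\in\beta(b)$, all the $P'_e$, the variable $H_0$, and the true gates of the circuit for $f$.

Both $M(a)$ and $M(b)$ are models of $\varphi_f$, whereas $Z(a)$ is not. Furthermore,

$$M(a)\cap M(b)\subseteq Z(a)\subseteq M(a),\qquad Z(a)\setminus M(b)=\{P_e:e\in\alpha(a)\setminus\beta(b)\}.\tag{3}$$

Let $\varphi_{k,m}$ be the conjunction of $k$ disjoint copies of $\varphi_f$. Choose $a\in\mathcal A^k$ and $b\in\mathcal B^k$ uniformly and independently. For $J\subseteq[k]$, let $M_J$ be the model that equals $M(b_i)$ in the copies $i\in J$ and $M(a_i)$ in the others. The *weight* of a formula $\psi$ is

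$$w(\psi)=\sum_{J\subseteq[k]}\Pr[M_J\models\psi].$$

In particular, $w(\varphi_{k,m})=2^k$.

**Lemma 3.10.** *If $\psi$ is an HNF of size $s$ and $\psi\models\varphi_{k,m}$, then $w(\psi)\le1+2^{2k+4-p}s^2$.*

*Proof.* Write $w=w(\psi)$ and $u_J=\mathbf 1[M_J\models\psi]$, and put

$$Q(J,J')=\mathbb E\Big[u_J\,u_{J'}\prod_{i\in J\triangle J'}K(a_i,b_i)\Big].$$

*Step 1: a quadratic inequality.* On $\mathbb R^{\mathcal A}\oplus\mathbb R^{\mathcal B}$, consider the symmetric bilinear form

$$\langle(x,y),(x',y')\rangle=\mathbb E[xx']+\mathbb E[yy']+\mathbb E[Kxy']+\mathbb E[Kx'y].$$

It is positive semidefinite because $\|K\|\le1$. So is its $k$-th tensor power, which acts on

$$\bigoplus_{J\subseteq[k]}\mathbb R^{\mathcal B^J\times\mathcal A^{[k]\setminus J}}.$$

The vector $u=(u_J)_J$ lies in this space, and $\langle u,u\rangle=\sum_{J,J'}Q(J,J')$. The diagonal terms sum to $w$.

Let $v$ be the constant $1$ on the summand $J=\emptyset$ and zero elsewhere. Then $\langle v,v\rangle=1$. Since $u_J$ does not depend on $a_i$ for $i\in J$, Lemma 3.9(1) gives $\langle u,v\rangle=w$. By Cauchy–Schwarz,

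$$w^2\le w+\sum_{J\ne J'}|Q(J,J')|.\tag{4}$$

*Step 2: decomposing an off-diagonal term.* Fix $J\ne J'$, and put $I=J\setminus J'$ and $I'=J'\setminus J$. Condition on all coordinates outside $I\cup I'$.

Let $Z$ equal $Z(a_i)$ in the copies $i\in I\cup I'$. In the other copies, let it equal the common value of $M_J$ and $M_{J'}$. Then:

- $M_J$ depends only on $(b_I,a_{I'})$;
- $Z$ depends only on $(a_I,a_{I'})$;
- $M_{J'}$ depends only on $(a_I,b_{I'})$.

As $I\cup I'\neq\emptyset$, the set $Z$ falsifies $\varphi_{k,m}$ and hence $\psi$. By Lemma 2.4, choose $h=h(Z)\notin Z$ with $\gamma_h(Z)=1$. By (3), $M_J\cap M_{J'}\subseteq Z$. So exactly one of two cases holds:

- (a) $h\notin M_J$;
- (b) $h\in M_J$ and $h\notin M_{J'}$.

Suppose $u_Ju_{J'}=1$. In case (a), $\gamma_h(M_J)=0$, so $(Z,M_J)$ lies in exactly one of the product sets of Lemma 2.5 for $\gamma_h$. In case (b), the same holds for $(Z,M_{J'})$.

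Split according to $h$, the case, and the product set. This writes $u_Ju_{J'}$ as a sum of at most $2s(s+1)\le4s^2$ products

$$g(b_I,a_{I'})\;g^\circ(a_I,a_{I'})\;g'(a_I,b_{I'})$$

of $0/1$-valued functions. For each nonzero product, a fixed variable lies in $Z\setminus M_J$ throughout its support, or in $Z\setminus M_{J'}$ throughout its support. By (3), there are fixed $i_0\in I\cup I'$ and $e\in E$ such that $e\in\alpha(a_{i_0})\setminus\beta(b_{i_0})$ on that support.

*Step 3: bounding one product.* Put $L_{i_0}=K_e$, and $L_i=K$ for $i\ne i_0$. On the support of the product, $L_i(a_i,b_i)=K(a_i,b_i)$ for every $i$. Its contribution to the conditional expectation is therefore $\mathbb E_a[g^\circ GG']$, where

$$G=\mathbb E_{b_I}\Big[g\prod_{i\in I}L_i(a_i,b_i)\Big],\qquad G'=\mathbb E_{b_{I'}}\Big[g'\prod_{i\in I'}L_i(a_i,b_i)\Big].$$

Multiplicativity of the norm gives $\|G\|_2\le\prod_{i\in I}\|L_i\|$ and $\|G'\|_2\le\prod_{i\in I'}\|L_i\|$. So the contribution has absolute value at most $\|G\|_2\|G'\|_2\le2^{2-p}$.

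Summing over the products and removing the conditioning gives $|Q(J,J')|\le2^{4-p}s^2$. By (4), $w(w-1)\le2^{2k+4-p}s^2$, which implies the lemma. ∎

*Proof of Theorem 3.7.* The size bound is immediate. Acyclicity, the surplus and the Horn property follow from Lemma 3.6, since the copies are disjoint.

Suppose $\varphi_{k,m}$ is equivalent to a disjunction of fewer than $2^k$ HNFs. Each of them implies $\varphi_{k,m}$, and their weights sum to at least $2^k$. So one has weight greater than $1+2^{-k}$. By Lemma 3.10, its size $s$ satisfies $s^2>2^{p-3k-4}$. With $c=c_0/6$ and $m$ large, this proves claim 1. Claim 2 follows by Lemma 3.2. ∎

## 4 Eliminating the Surplus

**Theorem 4.1.** *Let $\varphi$ have size $n$ and surplus $k$, and define a Horn function. Then $\varphi$ has an equivalent HNF of size $2^{k+O(n(\log\log n)^2/\log n)}$. If $\varphi$ is acyclic, size $2^{k+O(n/\log n)}$ suffices.*

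We first express unit propagation by monotone equations, and then unfold these equations economically.

A *system* is a set of gates. Each gate is the conjunction or disjunction of two gates, inputs or constants. Cycles are allowed, and the values are those of the least fixed point. Equivalently, all gates start at zero and *fire* one at a time when their definitions become true.

**Lemma 4.2.** *Let $\psi$ be an HNF of size $n$, and let $N_\psi(X)=1$ iff no model of $\psi$ contains $X$. Then $N_\psi$ is computed by a system with $O(n+1)$ gates, which is acyclic if $\psi$ is.*

*Proof.* Simplify away constants; the case of constant $\psi$ is trivial. Make all connectives binary. In each disjunction, designate a negative child as its *guard*. Call a subformula *exposed* if it lies in no guard. All positive literals are exposed. Introduce the following gates.

- For a variable $P$, the gate $t_P$ is the disjunction of the input $[P\in X]$ and the gates $r_\theta$ of the positive occurrences $\theta$ of $P$.
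- For negative $\theta$, the gate $d_\theta$ is $t_P$ if $\theta=\overline P$. Otherwise it combines the $d$-gates of the children by the dual connective.
- For exposed $\theta$, the gate $r_\theta$ is $\mathbf T$ at the root. Below a conjunction it equals the parent's $r$-gate. Below a disjunction it is the conjunction of the parent's $r$-gate and the guard's $d$-gate.
- The output is $\bigvee(r_\theta\wedge d_\theta)$, over the exposed negative literals $\theta$.

These definitions take $O(n)$ binary gates.

Let $Y\supseteq X$ be a model. By induction on firing time, $t_P$ implies $P\in Y$, $d_\theta$ implies $Y\not\models\theta$, and $r_\theta$ implies $Y\models\theta$. So the output is zero.

Conversely, suppose the output is zero, and put $Y=X\cup\{P:t_P=1\}$. Then $d_\theta=1$ iff $Y\not\models\theta$. By induction from the leaves, each exposed $\theta$ with $r_\theta=1$ holds on $Y$. In particular, $Y\models\psi$.

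Finally, every cycle passes through a $t$-gate. A path from $t_P$ to the next such gate $t_Q$ yields an arc $P\to Q$ of Definition 2.3. ∎

**Lemma 4.3.** *Every gate of a system with $g$ gates has a monotone formula of size $2^{O(g(\log\log g)^2/\log g)}$. For acyclic systems, size $2^{O(g/\log g)}$ suffices.*

*Proof. General case.* Let $o$ be the gate to be computed. Put

$$\ell=\lceil\log g\rceil,\qquad r=\lceil\log\ell\rceil,\qquad d=2^{\ell-r},\qquad\sigma=\lfloor2gr/\ell\rfloor+1.$$

For a gate $v$ and a set $T$ of gates, let $F(v,T,0)=\mathbf F$. Obtain $F(v,T,j)$ from the definition of $v$ by replacing each gate argument $u$ with $\mathbf T$ if $u\in T$, and with $F(u,T,j-1)$ otherwise. Its size is at most $2^j$. We claim that $o$ equals

$$\bigvee_{S\ni o,\ |S|\le\sigma}\ \ \bigwedge_{T\subsetneq S}\ \ \bigvee_{v\in S\setminus T}F(v,T,d).\tag{5}$$

Suppose the disjunct for $S$ holds, and let $T$ be the set of true gates in $S$. If $T\ne S$, some $F(v,T,d)$ with $v\in S\setminus T$ holds. This formula assumes only true gates, so $v$ is true, a contradiction. Hence $T=S$ and $o$ is true.

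Conversely, suppose $o$ is true. Number the true gates in firing order, using $\ell$ bits. Draw $u\to v$ when $u$ is an argument of $v$ that fired earlier. Following Valiant [18], classify these arcs by the most significant bit at which their endpoints differ. The $r$ smallest classes contain at most $2gr/\ell$ arcs. Let $S$ consist of their tails and $o$.

After these $r$ bit positions are deleted, the numbers still increase strictly along every remaining arc. Hence a path avoiding $S$, except possibly at its last vertex, has at most $d$ vertices.

Given $T\subsetneq S$, let $v$ be the earliest gate in $S\setminus T$. A path into $v$ that avoids $T$ meets $S$ only at $v$, so it has at most $d$ vertices. Induction along these paths shows that $F(v,T,d)$ holds. This proves the claim.

The size of (5) is at most $(eg/\sigma)^\sigma\,2^\sigma\,\sigma\,2^d$, which is within the stated bound.

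*Acyclic case.* We check that the recursion of Paterson and Valiant [14] needs no negation. Let $2^{\lambda(t)}$ be the largest monotone formula size required by a gate in an acyclic system with at most $t$ wires between gates. Unfolding gives $\lambda(t)\le t+1$.

Split a topological order of a system with $t$ wires so that the prefix has between $t/2-2$ and $t/2$ internal wires. Let $z$ wires cross the split. The suffix then has at most $t/2+2-z$ internal wires. Treat the crossing wires as its inputs, and put $z_0=4t/\log t$.

If $z\ge z_0$, substitute the prefix formulas into the suffix formula. Otherwise, take a disjunction over all sets of crossing wires. Each disjunct conjoins the prefix formulas of the chosen wires with the suffix formula in which exactly those wires are set true. This gives

$$\lambda(t)\le\max\{\lambda(t/2)+\lambda(t/2+2-z_0),\ \ \lambda(t/2+2)+2z_0\}.$$

For large $t$, all arguments on the right are at least $t/4$. Assume inductively that $\lambda(x)\le Cx/\log x$. The first term is at most $C(t+2-z_0)/(\log t-2)\le Ct/\log t$. The second is also at most $Ct/\log t$ when $C$ is large. Since $t\le2g$, the result follows. ∎

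*Proof of Theorem 4.1.* Write $\varphi\equiv\bigvee_j\psi_j$ as in Lemma 3.2. For each variable $h$ of $\varphi$, put

$$c_\bot=\bigwedge_jN_{\psi_j},\qquad c_h=\bigwedge_jN_{\{\wedge\ \psi_j\ \overline h\}}.$$

Thus $c_\bot(X)$ says that no model of $\varphi$ contains $X$. Likewise, $c_h(X)$ says that every model containing $X$ contains $h$. The formula

$$\neg c_\bot\ \wedge\ \bigwedge_h(\vee\ \ \neg c_h\ \ h)\tag{6}$$

therefore holds exactly when $X$ is the intersection of a nonempty family of models. Since the function is Horn, (6) is equivalent to $\varphi$.

Insert the monotone formulas given by Lemmas 4.2 and 4.3, and push negations inward. The result is an HNF assembled from at most $2^k(n+1)$ such formulas. ∎

### 4.1 Application to Implication Systems

An implication system is *direct* if one simultaneous application of its rules gives the closure of any set. Imaz [10] suggested studying directness for rules with nested bodies.

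The rules $c_h\to h$ of (6) are direct. Taking $k=0$, every HNF implication system of size $n$ therefore has a direct one of size $2^{O(n(\log\log n)^2/\log n)}$.

Ordinary implications can require size $2^{\Omega(n)}$. Consider $P_i\to Q_i$ and $P'_i\to Q_i$ for $i\le j$, together with $Q_1\cdots Q_j\to H$. Each of the $2^j$ sets containing one of $P_i,P'_i$ for every $i$ minimally implies $H$. In a direct system, each needs its own implication.

## 5 Optimality of the Elimination

Theorem 3.7 shows that the term $n/\log n$ is necessary already for surplus one. We now show that the term $k$ is necessary too.

### 5.1 Large Surplus

We use the existence of good low-density parity-check codes [7]. For some $\rho,\delta>0$ and every large $m$, there is a binary linear code $\mathcal C$ of length at most $m$, dimension at least $\rho m$ and distance at least $\delta m$, defined by $O(m)$ checks of bounded weight. Delete any coordinate that vanishes on all of $\mathcal C$.

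**Lemma 5.1.** *For some constant $\kappa>0$, all large $m$ and $t=\lfloor\kappa m\rfloor$, there are linear forms $\ell_1,\dots,\ell_{32m}$, each involving $O(1)$ coordinates, such that:*

1. *on every nonzero word of $\mathcal C$, more than $4m$ of the forms equal $1$;*
2. *no sum of between $1$ and $2t$ forms with distinct indices coincides on $\mathcal C$ with zero or with a coordinate.*

*Proof.* Fix an even $d\ge6$ with $(1-\delta)^d\le1/2$. Fix a set of coordinates forming a basis of the linear forms on $\mathcal C$. Choose the $\ell_i$ independently, each as a sum of two independent parts. The first is a sum of $d$ random basis coordinates. The second is a sum of $d$ random coordinates with uniform coefficients in $\{0,1\}$.

On a fixed nonzero codeword, the second part has bias at most $(1-\delta)^d$. So each form equals $1$ with probability at least $1/4$. By Hoeffding's inequality and a union bound, claim 1 fails with probability at most $2^me^{-m}$.

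For claim 2, fix $j$ indices and a target form, and condition on the second parts. A sum of $dj$ random basis vectors takes any given value with at most the probability that it is zero, by Cauchy–Schwarz on its two halves. To sum to zero, the vectors must pair up. This has probability at most $(dj/(\rho m))^{dj/2}$.

For small enough $\kappa$, the failure probability is thus at most

$$(m+1)\sum_{j=1}^{2t}\Big(\frac{32em}{j}\Big)^j\Big(\frac{dj}{\rho m}\Big)^{3j}=(m+1)\sum_{j=1}^{2t}\Big(\frac{Cj^2}{m^2}\Big)^j,$$

where $C=32e(d/\rho)^3$. Choose $\kappa$ so that also $4C\kappa^2\le1/2$. The $j$-th summand is then at most $Cj^2m^{-2}2^{1-j}$, and the whole expression is $O(1/m)$. ∎

**Theorem 5.2.** *For all large $m$, some acyclic formula of size $O(m)$ and surplus at most $m$ defines a Horn function whose HNFs all have size $2^{\Omega(m)}$.*

*Proof. The formula.* Divide the indices of the forms into $4m$ blocks of eight. Use variables $U_{i,0},U_{i,1}$ for each form and $W_{j,0},W_{j,1}$ for each coordinate. Call $i$ *blank* if both $U_{i,0}$ and $U_{i,1}$ are false.

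Let $\Theta$ be the negative DNF saying that some block has two blank indices. Let $\Psi$ say that:

- exactly one of $W_{j,0},W_{j,1}$ holds for each $j$;
- the word $x$ so described belongs to $\mathcal C$;
- $U_{i,r}$ is false whenever $r\ne\ell_i(x)$.

We can write $\Psi$ using the clauses $(\vee\ W_{j,0}\ W_{j,1})$ and $O(m)$ negative clauses of bounded width. Put $\varphi=(\vee\ \Theta\ \Psi)$. Its surplus is at most $m$, and all its arcs go from $U$-variables to $W$-variables.

Let $X,Y$ be models whose intersection falsifies $\Theta$. Then both falsify $\Theta$, so both satisfy $\Psi$. If their codewords differed, Lemma 5.1(1) would give two forms in one block on which they differ. Both indices would be blank in $X\cap Y$, a contradiction. So the codewords agree and $X\cap Y\models\Psi$. Hence the function is Horn.

*The lower bound.* Choose $a\in\{0,1,*\}^{32m}$ by placing one $*$ uniformly in each block and uniform bits elsewhere, all independently. The set $Z(a)=\{U_{i,a_i}:a_i\ne*\}$ falsifies $\varphi$.

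Let $\psi$ be an equivalent HNF of size $s$. By Lemma 2.4, there is an $h$ for which the event

$$\mathcal A_h=\{a:h\notin Z(a),\ \gamma_h(Z(a))=1\}$$

has probability at least $1/(s+1)$. If $h=W_{j,r}$, put $\mathcal B=\{x\in\mathcal C:x_j\ne r\}$. Otherwise put $\mathcal B=\mathcal C$. For $x\in\mathcal B$, let $M(x)$ consist of all $W_{j,x_j}$ and all $U_{i,\ell_i(x)}$, with $h$ removed if present. This is a model omitting $h$, so $\gamma_h(M(x))=0$.

Lemma 2.5 partitions $\mathcal A_h\times\mathcal B$ into at most $s$ product sets. Since $h\notin Z(a)$, each has a fixed index $i$ with $a_i=1-\ell_i(x)$.

For $|S|\le t$, let $\xi_S(a)=\prod_{i\in S}(-1)^{a_i}$, where a factor with $a_i=*$ is zero. Let $\eta_S(x)=\prod_{i\in S}(-1)^{\ell_i(x)}$. The $\xi_S$ are orthogonal, with $\|\xi_S\|_2^2\le(7/8)^{|S|}$. By Lemma 5.1(2), the $\eta_S$ are orthonormal under the uniform distribution on $\mathcal B$. Hence $L=\sum_{|S|\le t}\xi_S\eta_S$ satisfies $\mathbb E_xL(a,x)=1$ for every $a$.

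On a product set with index $i$, the terms for $S$ and $S\cup\{i\}$ cancel. There, $L$ equals $\sum_{|S|=t,\ i\notin S}\xi_S\eta_S$, whose norm is at most $(7/8)^{t/2}$ by Lemma 2.6. Consequently,

$$\frac1{s+1}\le\mathbb E[L\,\mathbf 1_{\mathcal A_h}]\le s\,(7/8)^{t/2},$$

and $s=2^{\Omega(m)}$. ∎

### 5.2 The Worst-Case Cost

**Theorem 5.3.** *Let $n$ be large and $1\le k\le n$. Among Horn functions having a formula of size at most $n$ and surplus at most $k$, let $\mathrm{cost}(n,k)$ be the largest size of a smallest HNF. Then*

$$2^{\Omega(k+n/\log n)}\le\mathrm{cost}(n,k)\le2^{k+O(n(\log\log n)^2/\log n)}.$$

*If the given formulas are required to be acyclic, the cost is $2^{\Theta(k+n/\log n)}$.*

*Proof.* The upper bounds are Theorem 4.1. Theorem 3.7, with surplus one and $m=\Theta(n)$, gives $2^{\Omega(n/\log n)}$. When $k\ge n/\log n$, Theorem 5.2 gives $2^{\Omega(k)}$, taking $m$ to be a small constant multiple of $k$. Both families are acyclic. ∎

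## 6 Related Work

### 6.1 Horn Representations

**Horn-NC formulas.** The class, its clausal characterization, and the proposals concerning $\mathbb{H_{NC}}[\vee]$ and directness are due to Imaz [10]. We know of no earlier succinctness separation between $\mathbb{H_{NC}}$ and bounded-surplus formulas on Horn functions. Lemma 3.2 is the usual case split on a backdoor set [19].

**Disjunctions.** Eiter, Ibaraki and Makino [5] studied when a disjunction of Horn theories is Horn, with polynomial algorithms for a bounded number of Horn CNFs. When such a disjunction is Horn, distributivity and Proposition 3.3(1) give a single polynomial-size Horn CNF. Theorem 3.7 shows that the non-clausal analogue fails with two disjuncts.

Fargier and Marquis [6] introduced disjunctions of Horn CNFs as a compilation target. For a non-Horn function, one can bound the number of disjuncts regardless of their size. Such arguments cannot give Corollary 3.8, where one large disjunct suffices.

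### 6.2 Circuit Complexity

**Monotone separations.** Proposition 3.3(2), with $k=0$, transfers monotone lower bounds to HNFs. For example, the separation of $\mathrm{AC}^0$ from monotone circuits in [3] gives a superpolynomial gap between unrestricted formulas and HNFs. The same proposition shows that a gap obtained in this way needs superlogarithmic surplus. Codes with large distance and dual distance, as in Section 5, were used for monotone lower bounds in [2].

**Pebbling and matrices.** Lemma 3.9 combines known ingredients. Its function is a generation function in the style of Raz and McKenzie [16], with constant-size gadgets as in Göös and Pitassi [8]. The link between pebbling and algebraic degree behind $\Lambda$ comes from [1] and [4]. The latter also obtains monotone formula size $2^{\Omega(m/\log m)}$ on $m\,\mathrm{polylog}\,m$ variables. The norm calculation is Sherstov's pattern matrix method [17], and spectral bounds on formula size appear in [12].

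Making one of two input rails entirely true, as in $M(b)$, echoes the link between hazard-free and monotone computation [9]. The steps specific to our hierarchy are the formula $\varphi_f$ and the direct product bound of Lemma 3.10.

**Unfolding circuits.** The acyclic part of Lemma 4.3 is the argument of [14]. The general part applies Valiant's edge removal [18] to a firing order that depends on the input.

## 7 Future Work

**Cycles.** Theorem 5.3 leaves a factor $(\log\log n)^2$ in the exponent for cyclic formulas of small surplus. We do not know whether it can be removed.

**Growing surplus.** At size $n$, Theorem 3.7 separates surplus $k$ from $k-1$ by $2^{\Omega(n/(k\log n))}$, for $k$ up to a small constant times $\sqrt{n/\log n}$. The dependence on $k$ may not be optimal.

**DAGs.** Our lower bounds concern trees. The functions of Theorem 3.7 have linear-size HNF DAGs, so a hierarchy for DAGs would need different examples.

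## 8 Conclusion

We have measured what the Horn-NC pattern costs when Horn functions are written as trees:

1. One surplus literal can reduce the size from $2^{\Theta(n/\log n)}$ to $n$.
2. The same saving occurs between surplus $k-1$ and surplus $k$, for every fixed $k$.
3. Disjunctions of Horn-NC trees can need size $2^{\Omega(\sqrt{n/\log n})}$ to express a Horn-NC DAG of size $n$.
4. Removing surplus $k\ge1$ from an acyclic formula of size $n$ costs $2^{\Theta(k+n/\log n)}$ in the worst case. With cycles, the exponent is larger by at most a factor $O((\log\log n)^2)$.
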